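# Can Rejected States Speed Up Markov Chain Search?

Claude

*Autonomous unpublished manuscript*

## – Hitting Times and Spectrum of Independence Metropolis Samplers in Series

**Abstract**

An independence Metropolis sampler with target $p$ and proposal $q$ throws away one state per step: either the proposal it refuses or the state it leaves. We offer that state to a second sampler, whose leftover goes to a third, and so on. A relay of $L$ samplers formed in this way still uses one proposal per step. For positive $p$ and $q$ on a finite space, we prove that the expected time until some sampler of an initially empty relay holds a state $x$ lies between $1/q(x)$ and $1/[q(x)(1-\mu(x)^L)]$. Here $\mu(x)$ is the probability that a sampler in equilibrium refuses $x$. For $L=1$ the upper bound is the exact formula of Maciuca and Zhu. For every $L$ it becomes exact in the limit where $x$ is split into many equal states. The bound extends to samplers with different targets from a harmonic family, which consists of probabilities proportional to $1/(1/p+s/q)$. The proof rests on a comparison theorem derived from the Yang–Baxter equation. We also show that, apart from the trivial target $q$, two samplers are interchangeable exactly when their targets lie in one harmonic family. Finally, for arbitrary positive targets we find all eigenvalues of the relay.

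**Keywords** Independence Metropolis Sampler, First Hitting Time, Yang–Baxter Equation, Interchangeability, Eigenvalues.

## 1 Introduction

Suppose we search a large space $\Omega$ with the help of a heuristic probability $q$, and we also want the search to sample from a target $p$. The independence Metropolis sampler (IMS) does both. Maciuca and Zhu [13] computed how long it takes to reach a state $x$. Their answer can be written as

$$E[\tau(x)]=\frac{1}{\sum_{a\in\Omega}\min\{p(a)q(x),\,q(a)p(x)\}}. \tag{1}$$

Two features of this formula lead to our question.

1. It is never below $1/q(x)$, the mean time until $x$ is proposed, and it can be far above. The difference is the price of the Metropolis test. The authors of [13] themselves ask why a search should pay it.

2. It does not change when $p$ and $q$ trade places. Indeed, a Metropolis step has two outputs, the state that is kept and the state that is thrown away. In equilibrium the first follows $p$ and the second follows $q$.

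The thrown-away states are therefore valid proposals for another sampler, and their probabilities have already been evaluated. *How much of the price of the Metropolis test is recovered by passing them down a line of samplers?*

The equilibrium of such a line is elementary. The difficulty is that a search starts far from equilibrium. The later samplers then receive dependent proposals, and the one-sampler calculation no longer applies.

We show that $L$ samplers divide the price by at least $L$, and that it decays exponentially as $L$ grows. Neither the size of $\Omega$ nor the spectral gap enters the bound. The proof uses an algebraic property of the Metropolis rule, which also determines when the order of different samplers matters. We count time in proposals, that is, in evaluations of $q/p$. The line also needs storage for $L$ states and up to $L$ comparisons per step.

Section 2 states the results and gives an example. Section 3 reviews earlier work. Section 4 contains the proofs, and Section 5 lists open problems.

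## 2 Overview of our results

Throughout, $\Omega$ has $N\ge2$ states and all targets and proposals are positive on $\Omega$. As in [13], the *ratio* of a state is $\omega(x)=q(x)/p(x)$. A state of smallest ratio is *least-informed*, and one of largest ratio is *most-informed*.

**Definition 1** *A* sampler *with target $p$ either holds a state or is vacant. If it holds $a$ and is offered $b$, it* refuses *with probability*

$$r(a,b)=\Big(1-\frac{\omega(a)}{\omega(b)}\Big)_+$$

*and passes on $b$. Otherwise it* accepts*: it keeps $b$ and passes on $a$. A vacant sampler accepts any offer and passes on nothing.*

**Definition 2** *A* relay *is a line of $L$ samplers with targets $p_1,\dots,p_L$ and independent coins. At each step a fresh proposal from $q$ is offered to sampler 1. Whatever sampler $k$ passes on is offered to sampler $k+1$ in the same step. What sampler $L$ passes on is* discarded*. The* pool *is the multiset of the $L$ contents, with a vacancy counted as an entry of ratio $\infty$.*

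We write $\omega_k=q/p_k$ and $r_k$ for the ratio and the refusal probability of sampler $k$. A *configuration* is a list $\mathbf a=(a_1,\dots,a_L)$ of contents in which any vacancies come last. The empty configuration is $\emptyset$, and $\mathbf K$ is the transition matrix.

**Definition 3** *The* first hitting time *$\tau_L(x)$ is the first step after which $x$ is in the pool, for the relay started from $\emptyset$.*

For $L=1$ this is the hitting time in (1), where the initial draw from $q$ counts as step 1.

The main case is $p_1=\dots=p_L=p$. The proof leads us to a larger class of targets.

**Definition 4** *The* harmonic family *of $p$ consists of the probabilities*

$$p^{[s]}\;\propto\;\frac{q}{\omega+s}=\frac{1}{1/p+s/q},\qquad s>-\min\omega .$$

*A relay is* harmonic *if $p_k=p^{[s_k]}$ for some $s_1,\dots,s_L$.*

As $s$ grows from $0$ to $\infty$, the target $p^{[s]}$ moves from $p$ to $q$. Its refusal probability is

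$$r^{[s]}(a,b)=\frac{(\omega(b)-\omega(a))_+}{\omega(b)+s}. \tag{2}$$

Let $\mu_k(x)=\sum_a p_k(a)\,r_k(a,x)$ be the probability that sampler $k$ refuses $x$ in equilibrium. Our main result (Theorem 5) is that every harmonic relay satisfies

$$\frac1{q(x)}\;\le\;E[\tau_L(x)]\;\le\;\frac{1}{q(x)\,\big(1-\mu_1(x)\cdots\mu_L(x)\big)}. \tag{3}$$

The upper bound is an equality for $L=1$ and at least-informed states. It is also approached when $x$ is split into many equal states. If all targets equal $p$, and $\mu$ is the common value of the $\mu_k$, it gives

$$E[\tau_L(x)]-\frac1{q(x)}\;\le\;\frac{\mu(x)^{(L-1)/2}}{L}\Big(E[\tau_1(x)]-\frac1{q(x)}\Big). \tag{4}$$

We prove three further theorems.

1. *Order* (Theorem 3). Permuting the samplers of an initially empty harmonic relay does not change the law of the pool process. Conversely, two targets other than $q$ can be interchanged only if they lie in one harmonic family.

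2. *Comparison* (Theorem 4). In a harmonic relay, for every fixed sequence of proposals, the empty start produces the pool with the stochastically largest ratios. This is the pool most willing to accept a new state.

3. *Spectrum* (Theorem 6). For arbitrary targets, all $N^L$ eigenvalues of the relay are real and explicit. Each is the probability that a fresh proposal would be refused by every member of a set of samplers holding specified states.

As an illustration take $N=1001$. The mode $x^*$ has $p(x^*)=q(x^*)=0.01$. Five hundred states share equally a $p$-mass of $0.98$ and a $q$-mass of $0.01$. The other five hundred share a $p$-mass of $0.01$ and a $q$-mass of $0.98$. Then $\mu(x^*)=0.97$. With all targets equal to $p$, the upper bounds in (3), rounded up, are as follows.

| $L$ | 1 | 2 | 10 | 30 | 100 |
|---|---|---|---|---|---|
| bound on $E[\tau_L(x^*)]$ | 3334 | 1693 | 381 | 167 | 105 |

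A single IMS is slower here than exhaustive search. The relay approaches $1/q(x^*)=100$, which no method that must wait for $x^*$ to be proposed can beat. Yet in equilibrium each of its samplers is an ordinary IMS for $p$.

## 3 Previous results on the IMS and on systems in series

### 3.1 One sampler

Let $\lambda_x=\sum_y q(y)r(x,y)$ be the probability of a refusal at $x$.

**Theorem 1** (Liu [12]). *The eigenvalues of the IMS are $1$ and the numbers $\lambda_x$, where $x$ runs over all states except one most-informed state.*

**Theorem 2** (Maciuca and Zhu [13]). *For every $x$,*

$$E[\tau_1(x)]=\frac{1}{p(x)(1-\lambda_x)}\le\frac{1}{\min\{p(x),q(x)\}\,(1-\|p-q\|_{TV})}.$$

The symmetry of (1) says that $p(x)(1-\lambda_x)=q(x)(1-\mu(x))$. Thus (3) extends the second form of this formula. Smith and Tierney [14] found the $n$-step transition probabilities of the IMS, and Wang [15] found its exact convergence rate on general spaces.

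Several methods try to extract more from the same proposals. Casella and Robert [5] use refused proposals in estimators. Jacob, Robert and Smith [11] run several chains on permutations of a common block of proposals. These works aim at variance reduction. Multiple-try independence samplers also examine several proposals at once, but per proposal their worst-case convergence rate is no better than that of the IMS [17, 2]. We know of no published hitting-time or eigenvalue analysis for samplers in series.

### 3.2 Systems in series

The step in Definition 1 is the swap move of parallel tempering [10]. Its effect in equilibrium is an analogue of Burke's theorem for queues [3], and we claim no novelty for it or for the construction. Weber [16] proved that initially empty exponential queues in series can be reordered without changing the law of the departures. Theorem 3 is a counterpart for Metropolis samplers, with a converse.

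The solution of the Yang–Baxter equation used below is known. It is a special case of one given by Cantini [4, Theorem 4] for a multi-species exclusion process. Our observation is that this case is the Metropolis rule on a harmonic family. The passage from such an equation to commuting products is standard; see Fomin and Kirillov [9]. A different algebraic view of the Metropolis rule, through Hecke algebras, is due to Diaconis and Ram [8]. The main new step here is the deletion identity of Lemma 2, which turns commutation into an inequality.

## 4 The first-hitting-time analysis

### 4.1 The equilibrium

**Proposition 1** *For arbitrary targets, $\pi=p_1\otimes\dots\otimes p_L$ is invariant, and $\mathbf K^n(\mathbf a,\cdot)\to\pi$ geometrically from every configuration. When the relay starts from $\pi$, each sampler is a stationary IMS.*

[Proof] Let a sampler hold $a\sim p$ and be offered an independent $b\sim q$. The probability of the pair $(a,b)$ followed by acceptance is $\min\{p(a)q(b),q(a)p(b)\}$, which is symmetric in $a$ and $b$. Hence the kept state and the passed state again have law $p\otimes q$.

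Applying this along the line proves invariance. Applying it over time shows that the passed states are independent draws from $q$, which proves the last claim.

Finally, every acceptance probability is positive. The proposals $b_L,\dots,b_1$, with all offers accepted, lead from any configuration to $(b_1,\dots,b_L)$. So $\mathbf K^L$ satisfies Doeblin's condition. □

### 4.2 When does the order of the samplers matter?

It is convenient to let one sampler process all of its offers before the next one begins. Write the offers as a word $w_1\cdots w_m$.

Let $\mathbf H_i(s)$ be the Markov kernel on words that exchanges the letters in positions $i$ and $i+1$ with probability $r^{[s]}(w_i,w_{i+1})$. By (2) it makes sense whenever the letters concerned satisfy $\omega+s>0$. We then call $s$ *admissible* for those letters. Products of kernels are applied from left to right. A *pass* over the first $m$ letters is

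$$\mathbf B_m(s)=\mathbf H_1(s)\mathbf H_2(s)\cdots\mathbf H_{m-1}(s),\qquad \mathbf B_0=\mathbf B_1=\mathbf I .$$

We write $\mathbf B(s)$ for the pass over the whole word.

A pass describes an initially vacant sampler. After $\mathbf H_1\cdots\mathbf H_{i-1}$, position $i$ contains the state held, and the earlier positions list the states passed on. An exchange is a refusal.

The first $j-1$ letters after a pass are produced from the first $j$ letters before it. It follows that after $\mathbf B(s_1)\cdots\mathbf B(s_L)$ the first $(m-L)_+$ letters are the discards of the relay, in order. The remaining letters, padded with vacancies if $m<L$, form the pool.

**Lemma 1** *If $s$ and $t$ are admissible, then $\mathbf B_m(s)\mathbf B_m(t)=\mathbf B_m(t)\mathbf B_m(s)$.*

[Proof] We may take $m\ge2$ and $s\le t$. Regard the letters as labelled. All probabilities are continuous in the ratios, so we may assume the ratios are distinct and identify each letter with its ratio. For $u<v$ put

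$$S_{uv}=\frac{v-u}{v+s},\qquad T_{uv}=\frac{v-u}{v+t},\qquad R_{uv}=\frac{(v-u)(t-s)}{(v+s)(u+t)} .$$

A bar denotes one minus the quantity. Then $\bar S_{uv}=(u+s)/(v+s)$ and $\bar R\,\bar T=\bar S$, so $0\le R<1$. For $a<b<c$ the definitions give

$$\bar S_{ac}=\bar S_{ab}\bar S_{bc},\quad \bar R_{ac}=\bar R_{ab}\bar R_{bc},\quad S_{ac}T_{bc}=T_{ac}S_{bc},\quad R_{ac}S_{ab}=S_{ac}R_{ab}. \tag{5}$$

Let $\mathbf R_i$ exchange an increasing pair $u<v$ in positions $i,i+1$ with probability $R_{uv}$, and leave a decreasing pair alone. An exchanged pair is never exchanged back, so

$$\mathbf H_i(s)=\mathbf H_i(t)\mathbf R_i=\mathbf R_i\mathbf H_i(t). \tag{6}$$

We also have the Yang–Baxter equation

$$\mathbf R_i\,\mathbf H_{i+1}(s)\,\mathbf H_i(t)=\mathbf H_{i+1}(t)\,\mathbf H_i(s)\,\mathbf R_{i+1}. \tag{7}$$

For completeness we check it on three letters $a<b<c$. Both sides fix $cba$. For each other starting word, the table lists all reachable words but one. The omitted probability is then determined, because both sides are Markov kernels.

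| transition | left side of (7) | right side of (7) |
|---|---|---|
| $bca\to bca$ | $\bar R_{bc}\bar T_{bc}$ | $\bar S_{bc}$ |
| $cab\to cab$ | $\bar S_{ab}$ | $\bar T_{ab}\bar R_{ab}$ |
| $bac\to bac$ | $\bar S_{ac}$ | $\bar T_{ac}\bar R_{ac}$ |
| $bac\to cba$ | $S_{ac}T_{bc}$ | $T_{ac}S_{bc}$ |
| $acb\to acb$ | $\bar R_{ac}\bar T_{ac}$ | $\bar S_{ac}$ |
| $acb\to cba$ | $R_{ac}S_{ab}$ | $S_{ac}R_{ab}$ |
| $abc\to abc$ | $\bar R_{ab}\bar S_{bc}\bar T_{ab}$ | $\bar T_{bc}\bar S_{ab}\bar R_{bc}$ |
| $abc\to cba$ | $R_{ab}S_{ac}T_{bc}$ | $T_{bc}S_{ac}R_{ab}$ |
| $abc\to bca$ | $R_{ab}S_{ac}\bar T_{bc}$ | $\bar T_{bc}S_{ab}R_{ac}$ |
| $abc\to cab$ | $\bar R_{ab}S_{bc}T_{ac}$ | $T_{bc}S_{ac}\bar R_{ab}$ |
| $abc\to bac$ | $R_{ab}\bar S_{ac}+\bar R_{ab}\bar S_{bc}T_{ab}$ | $\bar T_{bc}S_{ab}\bar R_{ac}$ |

The two sides agree in each row by (5) and $\bar R\,\bar T=\bar S$. In the last row both equal $\bar S_{bc}\bar R_{ab}S_{ab}$, since $R\,\bar T+T=S$.

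Kernels acting on disjoint positions commute. Using (6), then (7) repeatedly, then (6) again, we get

$$\begin{aligned}
\mathbf B_m(s)\mathbf B_m(t)&=\mathbf H_1(t)\,\mathbf R_1\prod_{i=1}^{m-2}\big[\mathbf H_{i+1}(s)\mathbf H_i(t)\big]\;\mathbf H_{m-1}(t)\\
&=\mathbf H_1(t)\prod_{i=1}^{m-2}\big[\mathbf H_{i+1}(t)\mathbf H_i(s)\big]\;\mathbf R_{m-1}\mathbf H_{m-1}(t)\\
&=\mathbf B_m(t)\mathbf B_m(s). \qquad\square
\end{aligned}$$

Call two targets *interchangeable* if, for every finite word of proposals, the discards of the initially empty two-sampler relay have the same law in both orders.

**Theorem 3** *(a) In an initially empty harmonic relay, the joint law of the proposals and the discards does not depend on the order of the samplers. Neither does the law of the pool process, nor that of $\tau_L(x)$.*

*(b) Two targets $p_1,p_2$ are interchangeable if and only if one of them equals $q$, or $p_2$ lies in the harmonic family of $p_1$.*

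[Proof] Lemma 1 gives the first claim of (a). The pool at any time consists of the proposals so far minus the discards so far, which gives the rest. A sampler with target $q$ never refuses, so its pass is the identity. This and (a) prove the "if" part of (b).

Now let $p_1,p_2$ be interchangeable. Suppose first that $\omega_1(a)<\omega_1(b)$ and $\omega_2(a)>\omega_2(b)$. Put $S=r_1(a,b)$ and $T=r_2(b,a)$, both in $(0,1)$, and propose the word $abb$. In the order $(p_1,p_2)$ the discard is $a$ with probability $(1-S)+S(1-S)T$. In the other order this probability is $1-S$. These differ, so no such pair exists. Hence $\Omega$ can be listed with both $\omega_1$ and $\omega_2$ nondecreasing.

Take three states $a,b,c$ in that order and propose $bac$. After two steps the first sampler holds $a$ and the second holds $b$. The discard is $c$ exactly when both refuse it. Therefore $r_1(a,c)r_2(b,c)=r_2(a,c)r_1(b,c)$, that is,

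$$(\omega_1(c)-\omega_1(a))(\omega_2(c)-\omega_2(b))=(\omega_2(c)-\omega_2(a))(\omega_1(c)-\omega_1(b)).$$

So all the points $(\omega_1(x),\omega_2(x))$ lie on one line, with slope in $[0,\infty]$. If the line is horizontal or vertical, one ratio is constant and that target is $q$. Otherwise $\omega_2$ is a positive multiple of $\omega_1+s$ for some $s$. □

In particular, a tempered target proportional to $p^\beta q^{1-\beta}$, with $0<\beta<1$, is not interchangeable with $p$ once $\omega$ takes three distinct values.

### 4.3 The empty start is the most receptive

Fix a state $a$ and put $\alpha=\omega(a)$. A *marked word* has the form $U\underline aV$, where every letter of $U$ has ratio greater than $\alpha$. The value $-\alpha$ is then admissible for $U$. Let $\mathbf D$ be the kernel that applies the pass $\mathbf B(-\alpha)$ to $U$ and then erases the marked letter.

**Lemma 2** *Let $s>-\min\omega$. The pass $\mathbf B(s)$ takes marked words to marked words, and on marked words*

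$$\mathbf B(s)\,\mathbf D=\mathbf D\,\mathbf B(s).$$

[Proof] Let $n=|U|$ and $V=v_1\cdots v_l$. For $0\le j\le l$ put

$$c_j=\big(1-r^{[s]}(a,v_{j+1})\big)\prod_{i\le j}r^{[s]}(a,v_i),$$

with the first factor omitted when $j=l$. If $c_j>0$, then $v_1,\dots,v_j$ have ratios greater than $\alpha$.

*Left side.* The pass first applies $\mathbf B_n(s)$ to $U$. It then accepts $a$, whose ratio is smaller than all those in $U$. With probability $c_j$ it refuses exactly the next $j$ letters, and the suffix $v_{j+1}\cdots v_l$ undergoes a pass of its own. The result is again a marked word. After $\mathbf D$, the prefix $Uv_1\cdots v_j$ has undergone

$$\mathbf B_n(s)\,\mathbf B_{n+j}(-\alpha), \tag{8}$$

and the suffix has independently undergone $\mathbf B(s)$.

*Right side.* Here $U$ undergoes $\mathbf B_n(-\alpha)\mathbf B_n(s)$, after which $v_1,v_2,\dots$ are offered. Use independent uniform variables $\xi_i$ on $[0,1]$, and let $v_i$ be refused when $\xi_i<r^{[s]}(u,v_i)$, where $u$ is the letter then held. A vacant sampler has refusal probability $0$.

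Let $J$ be the length of the initial run of indices with $\xi_i<r^{[s]}(a,v_i)$. Then $P(J=j)=c_j$. Condition on $J=j$, which leaves the $\xi_i$ independent. For $i\le j+1$ the held letter $u$ has ratio greater than $\alpha$, so $r^{[s]}(u,v_i)\le r^{[s]}(a,v_i)$. This has two consequences.

First, $v_{j+1}$ is accepted if it exists. The suffix therefore undergoes an independent pass $\mathbf B(s)$.

Second, for $i\le j$ the variable $\xi_i$ is uniform on $[0,r^{[s]}(a,v_i))$. So $v_i$ is refused with probability

$$\frac{r^{[s]}(u,v_i)}{r^{[s]}(a,v_i)}=\frac{(\omega(v_i)-\omega(u))_+}{\omega(v_i)-\alpha}=r^{[-\alpha]}(u,v_i).$$

With the convention $\mathbf H_0=\mathbf I$, the prefix has thus undergone

$$\mathbf B_n(-\alpha)\,\mathbf B_n(s)\,\mathbf H_n(-\alpha)\cdots\mathbf H_{n+j-1}(-\alpha).$$

By Lemma 1 the first two factors commute, so this equals (8). □

Conditioning has changed the parameter of a sampler from $s$ to $-\alpha$. This is why harmonic families are needed even when all the targets equal $p$.

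**Theorem 4** *Fix a harmonic relay, a configuration $\mathbf a$ and a word of proposals. The final pools reached from $\mathbf a$ and from $\emptyset$ can be coupled so that the first is obtained from the second by replacing some entries, possibly none, by states of $\mathbf a$ with smaller ratio.*

[Proof] It suffices to compare the starts $(a_1,\dots,a_k)$ and $(a_1,\dots,a_{k-1})$, each followed by vacancies, and then to compose the couplings.

Give samplers $1,\dots,k-1$ the same coins in both relays. They end with the same contents and pass on the same word $W$. Condition on their coins, and put $a=a_k$ and $\ell=L-k+1$. The last $\ell$ samplers act as an empty relay fed with $\underline aW$ in the first case, and with $W$ in the second.

Let $U\underline aV$ be the result of applying $\mathbf B(s_k)\cdots\mathbf B(s_L)$ to $\underline aW$. Let $U'V$ be the result of then applying $\mathbf D$. Since $\mathbf D$ takes $\underline aW$ to $W$, Lemma 2 shows that $U'V$ has the law of $W$ after the same passes. So we must compare the last $\ell$ letters of $U\underline aV$ and of $U'V$.

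If $|V|\ge\ell$, they coincide. Otherwise put $j=\ell-1-|V|\ge0$.

Case I: $|U|\le j$. Both words lie wholly in their pools. The first pool has $a$ where the second has a vacancy.

Case II: $|U|>j$. The first pool consists of $V$, $a$, and the last $j$ letters of $U$. The second consists of $V$ and the last $j+1$ letters of $U'$. Now $U'$ comes from $U$ by a single pass, so its first $|U|-j-1$ letters are among the first $|U|-j$ letters of $U$. Its last $j+1$ letters are therefore the last $j$ letters of $U$ together with one more letter of $U$. That letter has ratio greater than $\omega(a)$, and it is the one that $a$ replaces. □

### 4.4 Obtaining the hitting-time bound

**Theorem 5** *For a harmonic relay and a state $x$, put $\rho=q(x)\big(1-\mu_1(x)\cdots\mu_L(x)\big)$. Then*

$$\frac1{q(x)}\le E[\tau_L(x)]\le\frac1\rho,\qquad\text{and}\qquad E\big[z^{\tau_L(x)}\big]\ge\frac{\rho z}{1-(1-\rho)z}\quad(0<z<1).$$

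*The equality $E[\tau_L(x)]=1/\rho$ holds if $L=1$ or if $x$ is least-informed. If $x$ is split into $M$ states that share its probabilities equally, then for each of them the quotient of the mean hitting time and its upper bound tends to $1$ as $M\to\infty$.*

[Proof] The lower bound holds because $x$ must be proposed. At a least-informed state all $\mu_k(x)$ vanish, and the two bounds meet.

Say that a *capture* occurs at a step if the proposal is $x$ and some sampler accepts it. From the empty start, $\tau=\tau_L(x)$ is the time of the first capture. In configuration $\mathbf a$, the probability of a capture at the next step is $q(x)(1-\phi(\mathbf a))$, where

$$\phi(\mathbf a)=\prod_{k=1}^L r_k(a_k,x)=\frac{\prod_k(\omega(x)-\omega(a_k))_+}{\prod_k(\omega(x)+s_k)} .$$

This function depends only on the pool, and it is nonincreasing in each ratio. Theorem 4 therefore gives

$$\mathbf K^n\phi(\mathbf a)\ge\mathbf K^n\phi(\emptyset)\qquad\text{for all }\mathbf a\text{ and all }n\ge0. \tag{9}$$

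Define

$$u_{\mathbf a}(z)=\sum_{n\ge1}z^nP_{\mathbf a}(\text{capture at step }n),$$

$$d_{\mathbf a}(z)=u_\emptyset(z)-u_{\mathbf a}(z)=q(x)\sum_{n\ge0}z^{n+1}\big[\mathbf K^n\phi(\mathbf a)-\mathbf K^n\phi(\emptyset)\big].$$

By (9), $d_{\mathbf a}$ has nonnegative coefficients. By Proposition 1, $d_{\mathbf a}(1)<\infty$. Under $\pi$ the capture probability is $\rho$ at every step. Averaging over $\mathbf a\sim\pi$ thus yields

$$u_\emptyset(z)=\frac{\rho z}{1-z}+\sum_{\mathbf a}\pi(\mathbf a)\,d_{\mathbf a}(z). \tag{10}$$

Let $X_\tau$ be the configuration at the first capture. The strong Markov property gives $u_\emptyset=E[z^\tau(1+u_{X_\tau})]$. Substituting $u_{X_\tau}=u_\emptyset-d_{X_\tau}$, we obtain

$$\big(1+u_\emptyset(z)\big)\big(1-E[z^\tau]\big)=1-E\big[z^\tau d_{X_\tau}(z)\big]. \tag{11}$$

The right side is at most $1$, and $u_\emptyset(z)\ge\rho z/(1-z)$ by (10). This proves the bound on $E[z^\tau]$.

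Now let $z\uparrow1$. By (10), $(1-z)(1+u_\emptyset(z))\to\rho$. By monotone convergence, $(1-E[z^\tau])/(1-z)\to E[\tau]$. Hence (11) becomes

$$\rho\,E[\tau]=1-E\big[d_{X_\tau}(1)\big]\le1. \tag{12}$$

If $L=1$, then $X_\tau=x$. In the coupling of Theorem 4, the sampler started from $x$ either agrees with the one started vacant, or it holds $x$ in place of an entry of larger ratio. In the second case $\phi$ vanishes for both. So $d_x=0$, and (12) is an equality.

Finally, split $x$ into $M$ equal states. This changes neither the $\mu_k$ nor the law of the ratio of a proposal. The ratios held by the samplers form a Markov chain whose transitions do not depend on $M$, and $\phi$ is a function of that chain. For one of the new states, therefore, $d_{\mathbf a}(1)\le Cq(x)/M$ with $C$ independent of $M$ and $\mathbf a$. By (12), $\rho\,E[\tau]\to1$. □

**Corollary 1** *If all targets equal $p$, then (4) holds. Moreover $E[\tau_L(x)]\le 2/q(x)$ whenever*

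$$L\ge\frac{\max\{1,\omega(x)\}}{1-\|p-q\|_{TV}}.$$

[Proof] Write $\mu=\mu(x)$. Theorem 5, with its equality for $L=1$, gives

$$E[\tau_L(x)]-\frac1{q(x)}\le\frac{\mu^L}{q(x)(1-\mu^L)}=\frac{\mu^{L-1}}{1+\mu+\dots+\mu^{L-1}}\Big(E[\tau_1(x)]-\frac1{q(x)}\Big).$$

By the inequality of arithmetic and geometric means, $1+\mu+\dots+\mu^{L-1}\ge L\mu^{(L-1)/2}$. This proves (4). The second claim follows from (4) and the upper bound in Theorem 2. □

For $L\ge2$ the upper bound can be strict. Take $\Omega=\{a,x\}$, $q(a)=1/2$, $p(a)=2/3$, and two samplers with target $p$. If $x$ is proposed in the first two steps, it is captured. Otherwise both samplers hold $a$, and each later step captures $x$ with probability $3/8$. So $E[\tau_2(x)]=1+\frac12+\frac14\cdot\frac83=\frac{13}{6}$, while the bound is $\frac94$.

One may ask whether a cleverer way of rearranging $L$ stored states and a proposal would take in $x$ much more often. In equilibrium it would not.

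**Proposition 2** *Take any Markov kernel on $\Omega^{L+1}$ that only permutes coordinates and preserves $p^{\otimes L}\otimes q$. Update $L$ stored states by appending a proposal, applying this kernel, and discarding the last coordinate. Under $p^{\otimes L}$, the probability that the number of stored copies of $x$ increases in one step is at most $\frac{e}{e-1}\,q(x)(1-\mu(x)^L)$.*

[Proof] Consider the rearrangements of a tuple $(a_1,\dots,a_L,x)$. Let $A$ be the set of those ending in $x$, and $B$ the set of the others. The measure $\nu=p^{\otimes L}\otimes q$ gives each rearrangement a mass proportional to the ratio of its last entry. Hence $\nu(B)\le\nu(A)\sum_kt_k$, where $t_k=\omega(a_k)/\omega(x)$.

By invariance, the mass moving from $A$ to $B$ is at most $\min\{\nu(A),\nu(B)\}$. Summing over all rearrangement classes bounds the probability in question by $q(x)\,E[\min\{1,\sum_kt_k\}]$, where the $a_k$ are independent draws from $p$. Finally,

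$$(1-e^{-1})\min\Big\{1,\sum_kt_k\Big\}\le1-e^{-\sum_kt_k}\le1-\prod_k(1-t_k)_+ ,$$

and the right side has mean $1-\mu(x)^L$. □

### 4.5 An explicit formula for the eigenvalues

We now extend Theorem 1. The targets need not be harmonic, and they need not rank the states in the same order.

**Theorem 6** *Let $p_1,\dots,p_L$ be arbitrary targets. For each $k$ choose a state $m_k$ that maximizes $\omega_k$. The eigenvalues of $\mathbf K$ on $\Omega^L$, with algebraic multiplicity, are*

$$\lambda_{\mathbf a}=\sum_{y\in\Omega}q(y)\prod_{k:\,a_k\ne m_k}r_k(a_k,y),\qquad \mathbf a\in\Omega^L .$$

[Proof] We compute the trace of $\mathbf K^n$ for $n\ge1$. For words $Y,Y'$ of length $n$, let

$$C_k(Y,Y')=\sum_{a\in\Omega}P\big(\text{sampler }k\text{, started at }a\text{ and offered }Y\text{, passes on }Y'\text{ and ends at }a\big).$$

The relay returns to its starting configuration exactly when every sampler does. Therefore

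$$\operatorname{tr}\mathbf K^n=\sum_{Y=y_1\cdots y_n}q(y_1)\cdots q(y_n)\,(C_1C_2\cdots C_L\mathbf 1)(Y). \tag{13}$$

The first step is to show that

$$(C_k\mathbf 1)(Y)=1+\sum_{a\in\Omega}\prod_{t=1}^nr_k(a,y_t). \tag{14}$$

We run sampler $k$ from all starting states with common coins, as in [6], and count fixed points, as is usual for chains generated by random maps (see, e.g., [1]). Put $\theta_t=\xi_t\,\omega_k(y_t)$, with $\xi_t$ independent and uniform on $[0,1]$. Let $y_t$ be accepted when the ratio held is at least $\theta_t$. The left side of (14) is the expected number of fixed points of the map from starting state to final state.

Let $\theta=\min_t\theta_t$. A starting state $a$ with $\omega_k(a)<\theta$ refuses every offer and is fixed. For a given $a$ this event has probability $\prod_tr_k(a,y_t)$. The set $F=\{a:\omega_k(a)\ge\theta\}$ contains every $y_t$, so a sampler started in $F$ stays in $F$. All such samplers accept at a time when $\theta_t=\theta$, and they agree from then on. Thus $F$ is mapped to a single point of $F$, and it contains exactly one fixed point. This proves (14).

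The second step uses conservation. A sampler that ends where it started passes on a rearrangement of what it was offered. So $C_kf=f\cdot C_k\mathbf 1$ for every function $f$ that is symmetric in the letters of the word. By (14), each $C_k\mathbf 1$ is symmetric. Induction from $k=L$ down to $k=1$ gives

$$C_1\cdots C_L\mathbf 1=\prod_{k=1}^L C_k\mathbf 1 .$$

Since $r_k(m_k,\cdot)=0$, the term $a=m_k$ in (14) vanishes, and we may let the constant $1$ take its place. Expanding the product and substituting in (13) yields

$$\operatorname{tr}\mathbf K^n=\sum_{\mathbf a\in\Omega^L}\lambda_{\mathbf a}^{\,n}\qquad\text{for all }n\ge1.$$

The matrix has $N^L$ eigenvalues, and by Newton's identities their power sums determine them. □

Theorem 6 also gives an exact hitting time. By the eigentime identity (see, e.g., [7]), the mean time to go from any full configuration to one drawn from $\pi$ is $\sum(1-\lambda_{\mathbf a})^{-1}$. The sum runs over $\mathbf a\ne(m_1,\dots,m_L)$, and the time is counted as $0$ when the two configurations coincide.

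## 5 Future work

Three questions remain open.

1. For $L\ge2$, identity (12) expresses the mean hitting time through a correction term. We have determined the sign of this term but not its value. Is there a closed form?

2. Theorem 3 shows that our method stops at harmonic families. We do not know whether the bound (3) itself holds for arbitrary targets, or for the usual tempered ones.

3. All the samplers here share one heuristic. The search algorithms that motivated [13] combine several heuristics, each acting on part of the state. It would be useful to know what replaces Theorem 4 in that setting.
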